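# Knowledge Transfer from Solved Tasks in Batch $Q^*$ Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal action-value functions of past decision problems often remain available after the data behind them are gone. We ask how much $K$ such solutions are worth for a new objective. The tasks are $\kappa$-smooth Markov decision processes on $[0,1]^d$ with common unknown dynamics and known, exchangeable rewards of discrepancy $h$. Given the $K$ source $Q^*$ functions and $n\ge0$ target transitions, the minimax regret is of exact order

$$\frac{h}{\sqrt K}\,\big(1+Kh^{d/\kappa}\big)^{-\min(\kappa,3/2)/d}\,\big(1+n/K\big)^{-\kappa/(2\kappa+d)} .$$

Thus the regret vanishes faster than $K^{-1/2}$ in every dimension, even for dissimilar tasks and without any transition data. The middle factor saturates at smoothness $3/2$, because value functions have kinks where the optimal action changes. The rate is attained by using the source value functions as control variates in fitted $Q$-iteration, or as constraints on a fitted kernel when data are scarce. We also determine the exact cost of inexact sources and heterogeneous transitions.

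## 1 Introduction

In healthcare and marketing, one environment is optimized many times under different objectives. A hospital changes how it weighs side effects against recovery, or a retailer changes its margins. Each exercise leaves behind a reward function and an optimal action-value function $Q^*$. These are easier to keep and share than patient records or access to a simulator.

Chen, Chen and Jing (2024) study transfer from $K$ source tasks in smooth, stationary Markov decision processes (MDPs). Their Transfer Fitted $Q$-Iteration estimates the $Q^*$ function of every task, and passes knowledge to the target through a weighted average of these functions. The number of sources enters their regret bound only through the total sample size. This raises a question: **what do the individual source $Q^*$ functions reveal about the target, and how does this grow with their number?**

Their smoothness condition makes the question delicate. The transition density is smooth in the current state and has no regularity in the next state. Finitely many $Q^*$ functions cannot identify such a kernel. However, each of them reveals the exact conditional expectation of one value function, and the target needs only one more.

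We answer the question with upper and lower bounds that match up to constants, jointly in $K$, the discrepancy $h$, the target sample size $n$ and the source error $\eta$. There are three main findings.

1. The number of sources can replace their similarity. With no similarity and no transition data, the minimax regret is $K^{-1/2-\min(\kappa,3/2)/d}$.
2. Sources and target data combine multiplicatively. For $n\ge K$, the sources improve the single-task rate $n^{-\kappa/(2\kappa+d)}$ by a power of $K$, however large $n$ is.
3. The maximum in the Bellman equation has a statistical cost that is invisible in single-task learning. It caps the smoothness usable across tasks at $3/2$, for every method.

### 1.1 Literature and Organization

**Batch Reinforcement Learning.** Fitted $Q$-iteration (FQI) is due to Ernst et al. (2005), and Munos and Szepesvári (2008) analyzed error propagation in such schemes. Sidford et al. (2018) reduce variance by subtracting a single reference value function. Using a library of previous solutions as control variates is the reduced-basis idea of Boyaval and Lelièvre (2010).

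**Transfer Learning for RL.** Lazaric and Restelli (2011), Chen, Chen and Jing (2024) and Luo et al. (2026) transfer raw samples, and they must also learn the target reward. Our information structure is different, so our rates complement theirs. Successor features (Barreto et al., 2017) transfer across rewards, but require each source policy to be evaluated on all reward features.

The closest work reads the Bellman equation as a constraint on the dynamics. Grimm et al. (2020) study models that agree on a set of Bellman updates. Letcher et al. (2026) recover a transition model from the $Q$-values of several goals and use it to plan for unseen goals. We use the same principle in a class where the model cannot be recovered. To our knowledge, no minimax rate in the number of solved tasks was known, with or without target data.

**Approximation Theory.** The $L^2$ smoothness limit $3/2$ for absolute values is classical (Bourdaud and Meyer, 1991; Savaré, 1996). The exponent $1/2+3/(2d)$ also occurs for zonoids (Bourgain et al., 1989) and shallow ReLU networks (Siegel and Xu, 2024). We need a local approximation bound that is uniform around an arbitrary reference task, and we obtain it from the Yomdin–Gromov lemma. Our exchangeability argument for ridge regression follows Mourtada and Rosasco (2022). The gain of $K^{-1/2}$ over the approximation error parallels Krieg and Ullrich (2021).

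**Organization.** Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the theory. The supplementary materials contain all proofs.

## 2 Statistical Framework

**Mathematical Framework for RL.** Let $\mathcal X=[0,1]^d$, $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, $\mathcal Z=\mathcal X\times\mathcal A$ and $\gamma\in(0,1)$. We write $\|\cdot\|$ for the $L^2$ norm on $\mathcal X$ or $\mathcal Z$, using Lebesgue measure on states and counting measure on actions. The unknown target kernel $P$ has density $\rho$. Define

$$(Pv)(z)=\int v(x')\rho(x'\mid z)\,dx',\qquad V_Q(x)=\max_aQ(x,a).$$

Task $k\in\{0,\dots,K\}$ has reward $r^{(k)}$, where $K\ge1$ and task $0$ is the target. Its optimal functions under $P$ satisfy

$$Q^{*(k)}=r^{(k)}+\gamma PV^{*(k)},\qquad V^{*(k)}=V_{Q^{*(k)}}. \tag{1}$$

For an initial density $\nu$, a policy with target value function $V^\pi$ has regret $\mathrm{Reg}(\pi)=\int(V^{*(0)}-V^\pi)\,\nu$.

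**The Target and Source RL Data.** The learner knows the rewards $r^{(0)},\dots,r^{(K)}$, as is the case when an analyst specifies the objectives. Each source $k\ge1$ supplies a *report* $\widetilde Q^{(k)}$ with

$$\|\widetilde Q^{(k)}-Q^{*(k)}\|\le\eta. \tag{2}$$

Exactly solved sources with kernel $P$ have $\eta=0$. The learner also has $n\ge0$ target transitions $(Z_i,X_i')$, where $X_i'\sim\rho(\cdot\mid Z_i)$. It has no source transitions.

**Similarity Measure.** Fix a constant $c\ge2$. The tasks have discrepancy $h\in(0,1]$ if there is an unknown, nonrandom reference reward $\bar r$ with

$$\|r^{(k)}-\bar r\|\le c\sqrt m\,h,\qquad 0\le k\le K. \tag{3}$$

For rewards bounded by $c$, the value $h=1$ imposes no restriction.

The following lemma lets us propagate $L^2$ errors through the Bellman equation. For $f\in L^2(\mathcal Z)$, put

$$\|f\|_*=\inf\{\|f_1\|_\infty+\sqrt c\,\|f_2\|:f=f_1+f_2\}.$$

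**Lemma 2.1.** *We have $m^{-1/2}\|f\|\le\|f\|_*\le\sqrt c\,\|f\|$. Every Markov kernel $P'$ with density at most $c$ satisfies*

$$\|P'V_f-P'V_g\|_*\le\|f-g\|_*.$$

*If $\rho,\nu\le c$, the greedy policy of any $Q$ has regret at most $2\sqrt c\,(1-\gamma)^{-1}\|Q-Q^{*(0)}\|$.*

## 3 Batch $Q^*$ Learning from Solved Tasks

Put $\widetilde V^{(k)}=V_{\widetilde Q^{(k)}}$ and $G^{(k)}=(\widetilde Q^{(k)}-r^{(k)})/\gamma$. Taking source $1$ as an anchor, define

$$U_k=\widetilde V^{(k)}-\widetilde V^{(1)},\qquad Y_k=G^{(k)}-G^{(1)}.$$

When $\eta=0$, equation (1) says that $Y_k=PU_k$. Each further source therefore provides one input–output pair of the unknown operator $P$.

### 3.1 Transfer FQI with Source Control Variates

Given $\lambda>0$ and $u\in L^2(\mathcal X)$, let $\beta(u)$ minimize

$$\Big\|u-\sum_{k=2}^K\beta_kU_k\Big\|^2+\lambda\sum_{k=2}^K\beta_k^2,$$

and let $Ru=u-\sum_{k\ge2}\beta_k(u)U_k$ be the residual. The sources supply the conditional expectation of the fitted part. Target data are needed only for the residual.

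For that purpose, split $\mathcal X$ into $p$ congruent cubes, and hence $\mathcal Z$ into $mp$ cells. The sieve consists of the functions that are polynomials of degree less than $\kappa$ on each cell. By *sieve regression* we mean least squares on each cell in an $L^2$-orthonormal basis. The fit is set to zero on a cell if its empirical Gram matrix, averaged over the whole sample, has an eigenvalue below $1/(2cm)$.

### 3.2 Transfer with Few or No Target Transitions

When $n$ is small relative to $K$, we fit a Markov kernel to the sources. Let $\mathcal D$ be the closed convex set of probability densities on $\mathcal X$ that are bounded by $c$. Define $\widehat P$ by

$$\widehat\rho(\cdot\mid z)=\arg\min_{g\in\mathcal D}\Big\{\lambda\|g\|^2+\sum_{k=2}^K\big(\langle g,U_k\rangle-Y_k(z)\big)^2\Big\}. \tag{4}$$

By strong convexity the minimizer is unique and continuous in its inputs, so $\widehat P$ is a measurable kernel.

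> **Algorithm 1: Transfer from solved tasks**
>
> **Input:** rewards, reports, target transitions, and parameters $\lambda,p,\Upsilon,C_*$.
>
> **If $n<C_*K$,** let $\widehat Q$ be the fixed point of the contraction
> $$\widehat{\mathcal T}Q=r^{(0)}+\gamma\big\{G^{(1)}+\widehat P(V_Q-\widetilde V^{(1)})\big\}.$$
>
> **Otherwise,** form disjoint folds of sizes $n_\tau=\lfloor n/\{2(\Upsilon-\tau+1)^2\}\rfloor$ and set $\widehat Q_0=\widetilde Q^{(1)}$. For $\tau=1,\dots,\Upsilon$, put $u_\tau=V_{\widehat Q_{\tau-1}}-\widetilde V^{(1)}$ and carry out two steps.
>
> - *Step I.* Aggregate the sources into $\widehat W_\tau=r^{(0)}+\gamma\{G^{(1)}+\sum_{k\ge2}\beta_k(u_\tau)Y_k\}$.
> - *Step II.* Let $\widehat f_\tau$ be the sieve regression of $(Ru_\tau)(X_i')$ on $Z_i$ in fold $\tau$. Set $\widehat Q_\tau=\widehat W_\tau+\gamma\widehat f_\tau$.
>
> In this case set $\widehat Q=\widehat Q_\Upsilon$.
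>
> **Output:** the greedy policy $\widehat\pi$ of $\widehat Q$.

Step I adds to $r^{(0)}$ an affine combination of the functions $\widetilde Q^{(k)}-r^{(k)}$. Its weights may be negative, and they follow the current target value function.

## 4 Theory

Let $\Lambda(\kappa,c)$ denote the functions on $\mathcal X$ whose partial derivatives up to order $\lceil\kappa\rceil-1$ are bounded by $c$, and whose derivatives of that order are Hölder with exponent $\kappa-\lceil\kappa\rceil+1$ and constant $c$.

**Assumption 4.1.**

(a) The functions $r^{(k)}(\cdot,a)$, $\bar r(\cdot,a)$ and $\rho(x'\mid\cdot,a)$ lie in $\Lambda(\kappa,c)$ for all $k,a,x'$. Also $\nu\le c$.

(b) The target transitions are i.i.d. and independent of the rewards and reports. The density $\mu$ of $Z_i$ satisfies $1/(cm)\le\mu\le c$.

**Assumption 4.2.** The pairs $(r^{(k)},\widetilde Q^{(k)})$, $0\le k\le K$, are exchangeable and satisfy (2) and (3) almost surely. The report $\widetilde Q^{(0)}$ is fictitious and is never observed.

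Assumption 4.1(a) is the smoothness condition of Chen, Chen and Jing (2024). When $\eta=0$, Assumption 4.2 asks only that the rewards be exchangeable and satisfy (3). It covers i.i.d. rewards from an unknown law. It also covers any fixed list of $K+1$ tasks in random order. Some such condition is needed, since $K$ copies of one source are worth no more than one.

Throughout, constants may depend on $(\kappa,d,m,c,\gamma)$ and on a confidence level $\delta$. They never depend on $(K,n,h,\eta)$. Define

$$s=\min(\kappa,3/2),\qquad \alpha=\frac{\kappa}{2\kappa+d},\qquad w(J)=h\big(1+Jh^{d/\kappa}\big)^{-s/d}.$$

Let $\bar Q,\bar V$ be the optimal functions for $\bar r$ under $P$.

**Lemma 4.3 (Local width of optimal value functions).** *Under Assumption 4.1(a) and (3), for every integer $J\ge0$ there is a nonrandom subspace $\mathcal L_J\subset L^2(\mathcal X)$ of dimension at most $J$ such that*

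$$\operatorname{dist}(V^{*(k)}-\bar V,\mathcal L_J)\lesssim w(J)\quad\text{for all }k.$$

The algorithm does not need to know this subspace.

### 4.1 Theoretical Results for Transition Homogeneous Tasks

Our rate is

$$\varepsilon(K,n,h)=\underbrace{\frac h{\sqrt K}}_{\text{averaging over tasks}}\ \underbrace{\big(1+Kh^{d/\kappa}\big)^{-s/d}}_{\text{value approximation}}\ \underbrace{\big(1+n/K\big)^{-\alpha}}_{\text{target data}}.$$

We tune Algorithm 1 with sufficiently large constants $C_\lambda,C_*$ and with

$$\lambda=C_\lambda\{w(K)^2+K\eta^2\},\qquad p=\big\lceil(n/K)^{1/(2\kappa+d)}\big\rceil^d,\qquad\Upsilon=\lceil\log^2n\rceil. \tag{5}$$

The last two parameters are used only when $n\ge C_*K$.

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold with $\eta=0$, and fix $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\|\widehat Q-Q^{*(0)}\|+\mathrm{Reg}(\widehat\pi)\lesssim\varepsilon(K,n,h).$$

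One source gives the rate $h(1+n)^{-\alpha}$. Without target data, further sources reduce the regret as $K^{-1/2}$ until $K\asymp h^{-d/\kappa}$, and as $K^{-1/2-s/d}$ afterwards. Target transitions improve the order of the regret only once they outnumber the sources.

**Remark 1.** For $h=1$ and $n\ge K$, the rate is $K^{-(1/2+s/d-\alpha)}n^{-\alpha}$. For example, if $d=3$ and $\kappa=2$, then $K$ dissimilar solved tasks have the effect of multiplying the target sample size by $K^{5/2}$.

**Remark 2.** The sieve dimension in (5) is the usual one for a sample of size $n/K$. The reason is that the ridge residual is more than small in norm. For a typical task, the bias operator of the sieve shrinks it by a further factor $K^{-1/2}$ (Lemma B.1(c)).

### 4.2 Minimax Lower Bound

**Theorem 4.5.** *There is $\delta_0>0$, depending only on $d$, with the following property. For all $K\ge1$, $n\ge0$, $h\in(0,1]$ and every possibly randomized learning rule, some instance satisfying Assumptions 4.1 and 4.2 with $\eta=0$ has*

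$$\mathrm{Reg}(\widehat\pi)\gtrsim\varepsilon(K,n,h)$$

*with probability at least $\delta_0$. In this instance the rewards are i.i.d. from a law known to the learner, $\|r^{(k)}\|_\infty\le h$, and $1/2\le\rho\le3/2$. The bound persists if the source rewards are replaced by any $K$ bounded rewards fixed in advance.*

Random sources are therefore as useful, in the minimax sense, as a library designed in advance.

**Remark 3.** The saturation is visible in one dimension. Competition between two linear rewards produces the value function $|x-t|$. Its conditional expectation, as a function of $t$, has second derivative $2\rho(t\mid z)$, which is bounded but otherwise rough. Knowing it at $K$ points determines it only to accuracy $K^{-2}$, however large $\kappa$ is.

### 4.3 Theoretical Results for Transition Heterogeneous Tasks

Now suppose that source $k$ solves its own MDP, with density $\rho^{(k)}$. By Lemma 2.1 of Chen, Chen and Jing (2024), its exact solution satisfies (2) with

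$$\eta\lesssim\max_k\int\sup_z|\rho^{(k)}(x'\mid z)-\rho(x'\mid z)|\,dx'.$$

Any $L^2$ estimation error in a report adds to $\eta$. If the source pairs are i.i.d. and $r^{(0)}$ is a fresh draw from their reward law, a fictitious $\widetilde Q^{(0)}$ can be adjoined so that all the pairs are exchangeable.

Let $\mathcal R_\delta$ be the infimum of all $t$ for which some rule guarantees $\mathbb P\{\mathrm{Reg}(\widehat\pi)>t\}\le\delta$ on every instance satisfying Assumptions 4.1 and 4.2.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.2, the bound of Theorem 4.4 holds with $\varepsilon(K,n,h)+\eta$ on the right. For each fixed $\delta\in(0,\delta_0)$,*

$$\mathcal R_\delta\asymp\varepsilon(K,n,h)+\min\{\eta,(1+n)^{-\alpha}\}.$$

Source errors are thus not amplified by any power of $K$, although the algorithm solves an inverse problem with $K$ inputs.

## 5 Conclusion

We have determined the minimax value of $K$ solved tasks for batch $Q^*$ learning. It factors into an averaging gain, an approximation gain that saturates at smoothness $3/2$, and a nonparametric rate in the number of target transitions per source. The results assume known rewards and independent transitions, and the tuning uses $(\kappa,h,\eta)$. Adaptive tuning and the sharp dependence on $1/(1-\gamma)$ remain open.

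---

# Supplementary Materials

## A Notations

The letter $C$ denotes a constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The operator $u\otimes u$ maps $v$ to $\langle u,v\rangle u$. We use $\|V_f-V_g\|\le\|f-g\|$ without comment.

## B Technical Proofs

### B.1 Proof of Lemma 2.1

The norm comparisons follow from the choice $f_1=0$ and from $\|f\|\le\sqrt m\|f_1\|_\infty+\|f_2\|$.

A density bounded by $c$ has $L^2$ norm at most $\sqrt c$. If $f-g=f_1+f_2$, then $|V_f-V_g|\le\|f_1\|_\infty+\max_a|f_2(\cdot,a)|$. Hence $\|P'V_f-P'V_g\|_\infty\le\|f_1\|_\infty+\sqrt c\|f_2\|$. This proves the second claim, since $\|\cdot\|_*\le\|\cdot\|_\infty$.

Finally, the greedy policy $\pi$ satisfies

$$\mathrm{Reg}(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V^{*(0)}(X_t)-Q^{*(0)}(X_t,\pi(X_t))\big].$$

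The bracket is at most $2\max_a|Q-Q^{*(0)}|(X_t,a)$, and each $X_t$ has density at most $c$. ∎

### B.2 Proof of Lemma 4.3

**Step 1: maxima of smooth functions.** *If $f_1,\dots,f_m\in\Lambda(s,C)$, then $\max_af_a$ is within $L^2$ distance $O(N^{-s})$ of the piecewise affine functions on the grid of $N^d$ cubes.*

For $s\le1$ the maximum is $s$-Hölder, and the claim is immediate. Let $1<s\le3/2$ and $q=1/(s-1)\ge2$.

First consider $g\in\Lambda(s,C)$ on $[0,1]$ and $v>0$. Let $I$ be a component of $\{g'\ne0\}$, and put $M_I=\sup_I|g'|$. Since $g$ is monotone on $I$,

$$\int_I|g'|^q\,\mathbf 1\{|g|\le v|g'|\}\le M_I^{q-1}\int_I|g'|\,\mathbf 1\{|g|\le vM_I\}\le2vM_I^q .$$

Either $I=[0,1]$ or $g'$ vanishes at an endpoint of $I$. In both cases $M_I^q\lesssim|I|$. Summing over $I$ and using Jensen's inequality with $2/q\le1$ gives

$$\int_0^1|g'|^2\,\mathbf 1\{|g|\le v|g'|\}\lesssim v^{2/q}=v^{2s-2}. \tag{6}$$

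Next let $f\in\Lambda(s,C)$ on $\mathcal X$ and $t=1/N$. Let $\mathcal B(f)$ be the set of closed grid cubes containing a zero of $f$. We claim that

$$\sum_{B\in\mathcal B(f)}t^d\sup_B|f|^2\lesssim t^{2s}. \tag{7}$$

Put $M_B=\max_i\sup_B|\partial_if|$, so that $\sup_B|f|\le d\,tM_B$ for $B\in\mathcal B(f)$. Each $\partial_if$ oscillates by at most $C_0t^{s-1}$ on a cube. The cubes with $M_B\le2C_0t^{s-1}$ contribute $O(t^{2s})$ in total. On any other cube, some $i$ has $|\partial_if|\ge M_B/2$ throughout $B$, and therefore

$$t^d\sup_B|f|^2\le4d^2t^2\int_B|\partial_if|^2\,\mathbf 1\{|f|\le2d\,t|\partial_if|\}.$$

Sum over $B$ and $i$, and apply (6) along lines parallel to the $i$th axis. This proves (7).

Now fix a cube $B$ and an index $a_B$ that attains the maximum somewhere in $B$. The closed sets $\{x\in B:f_a(x)=\max_bf_b(x)\}$ cover the connected set $B$. Any two nonempty ones are thus joined by a chain of intersecting ones, which gives

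$$\sup_B\big|\max_af_a-f_{a_B}\big|\le\sum_{a<b}\mathbf 1\{B\in\mathcal B(f_a-f_b)\}\sup_B|f_a-f_b|.$$

Step 1 follows from (7) and Taylor's formula for $f_{a_B}$.

**Step 2: arbitrary polynomial offsets.** *Let $q_1,\dots,q_m$ be polynomials of degree less than $\kappa$, and fix $c_1>0$. There is a space of dimension $O(N^d)$ that approximates $\max_a(q_a+f_a)$ within $O(N^{-s})$ for all $f_a\in\Lambda(s,c_1)$. The constants do not depend on the coefficients of the $q_a$.*

We use the Yomdin–Gromov lemma (Gromov, 1987; Burguet, 2008) in the following form.

> A compact semialgebraic set $\Gamma\subset[0,1]^D$ of dimension at most $d$ is the union of the images of at most $C$ continuous maps $[0,1]^d\to\Gamma$. These maps are $C^2$ in the interior, with first and second partial derivatives bounded by one. The constant $C$ depends only on $D$ and on the number and degrees of the polynomials defining $\Gamma$.

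For $b\in I\subset\mathcal A$, let

$$S_{b,I}=\{y\in\mathcal X:\ 0\le q_b-q_a\le2c_1\text{ for }a\in I,\quad q_b-q_a\ge2c_1\text{ for }a\notin I\}.$$

These compact sets cover $\mathcal X$. On $S_{b,I}$ we have

$$\max_a(q_a+f_a)=q_b+\max_{a\in I}(q_a-q_b+f_a).$$

Apply the lemma to the graph of $\big((q_b-q_a)/(2c_1)\big)_{a\in I}$ over $S_{b,I}$. Let $\varphi$ consist of the first $d$ coordinates of one of the resulting maps. For $a\in I$, the function $(q_a-q_b)\circ\varphi$ is a fixed multiple of another coordinate of that map. Thus $(q_a-q_b+f_a)\circ\varphi\in\Lambda(s,C)$, and Step 1 applies to the maximum of these functions.

Partition $\mathcal X$ into Borel sets $E_\varphi\subset\varphi([0,1]^d)$, one for each of the boundedly many maps. Let $\varsigma(y)$ be the lexicographically least preimage of $y\in E_\varphi$. For Borel $F\ge0$, the area formula gives

$$\int_{E_\varphi}F\circ\varsigma\le\int F\,|\det D\varphi|\le d!\int F.$$

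The required space is spanned by the functions $\mathbf 1_{E_\varphi}q_b$ and $\mathbf 1_{E_\varphi}\,g\circ\varsigma$, with $g$ piecewise affine on the grid.

**Step 3: localization.** Write $Q=Q^{*(k)}$ and $\Delta=Q-\bar Q$. Lemma 2.1 and (3) give $\|\Delta\|\lesssim h$. By (1), both $Q(\cdot,a)$ and $\bar Q(\cdot,a)$ lie in $\Lambda(\kappa,c_2)$, where $c_2=c+c^2/(1-\gamma)$.

Call a dyadic cube $B=x_B+\ell[0,1]^d$ *flat* if $|\Delta|\le2c_2\ell^\kappa$ on $B\times\mathcal A$. The unit cube is flat. On a flat cube, the function $y\mapsto\ell^{-\kappa}\Delta(x_B+\ell y,a)$ has bounded supremum and bounded top-order Hölder seminorm. By Taylor's formula and the equivalence of norms on polynomials, it lies in $\Lambda(\kappa,C)$.

Choose a dyadic $\ell_0\in(h^{1/\kappa}/2,h^{1/\kappa}]$. Starting from the unit cube, split a cube whenever its side exceeds $\ell_0$ and all its children are flat. The leaves are flat and partition $\mathcal X$.

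A leaf with $\ell>\ell_0$ has a child that is not flat, so the rescaled $|\Delta|$ exceeds $2^{1-\kappa}c_2$ somewhere. By equicontinuity, $\sum_a\int_B\Delta^2\gtrsim\ell^{d+2\kappa}$ on such a leaf. Consequently

$$\sum_{\text{leaves}}\ell^{d+2\kappa}\lesssim\ell_0^{2\kappa}+\|\Delta\|^2\lesssim h^2. \tag{8}$$

On a flat cube we can write $\ell^{-\kappa}Q(x_B+\ell y,a)=q_a(y)+f_a(y)$. Here $q_a$ is the rescaled Taylor polynomial of $\bar Q(\cdot,a)$ at $x_B$, and $f_a\in\Lambda(s,c_1)$ for a constant $c_1$. Step 2 gives a space of functions on $B$ that approximates $V_Q$ with squared error $O(\ell^{d+2\kappa}N^{-2s})$. This space depends on $(\bar Q,B,N)$ and not on $Q$.

Add these spaces over *all* dyadic cubes of side at least $\ell_0$, of which there are at most $2\ell_0^{-d}$, and adjoin $\bar V$. The dimension is at most $C_1N^dh^{-d/\kappa}$. By (8), the error for $V_Q-\bar V$ is $O(hN^{-s})$.

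If $Jh^{d/\kappa}\ge C_1$, take $N=\lfloor(Jh^{d/\kappa}/C_1)^{1/d}\rfloor$. Otherwise take $\mathcal L_J=\{0\}$, for which the error is $O(h)=O(w(J))$. ∎

### B.3 Proof of Theorem 4.4 and the upper bounds in Theorem 4.6

We treat all $\eta\ge0$ together. Let $\mathcal I=\{0,2,\dots,K\}$, a set of size $K$, and define $U_0,Y_0$ from the fictitious report. The pairs $(U_k,Y_k)_{k\in\mathcal I}$ are exchangeable. By (1) and (2),

$$\|G^{(k)}-P\widetilde V^{(k)}\|\lesssim\eta,\qquad\text{so }\ \xi_k:=Y_k-PU_k\ \text{ satisfies }\|\xi_k\|\lesssim\eta .$$

Put $\Sigma=\lambda I+\sum_{k=2}^KU_k\otimes U_k$ and $\Sigma_+=\Sigma+U_0\otimes U_0$. The ridge formulas are

$$\beta_k(u)=\langle U_k,\Sigma^{-1}u\rangle,\qquad R=\lambda\Sigma^{-1}.$$

In particular, $\|R\|_{\rm op}\le1$ and $|\beta(u)|^2\le\|u\|^2/\lambda$. The operator $\Xi u=\sum_{k\ge2}\beta_k(u)\xi_k$ therefore satisfies

$$\|\Xi\|_{\rm op}\le C\eta\sqrt{K/\lambda}\le C\,C_\lambda^{-1/2}, \tag{9}$$

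with $C$ independent of $C_\lambda$.

Define the matrix $H_{ik}=\langle U_i,\Sigma_+^{-1}U_k\rangle$ for $i,k\in\mathcal I$. It satisfies $0\preceq H\preceq I$. Let $\mathcal E=\{H_{00}\le1/2\}$.

**Lemma B.1.** *If $C_\lambda$ is large enough, the following hold.*

(a) $\mathbb P(\mathcal E)\ge1-\delta/2$.

(b) *On $\mathcal E$, we have $\langle U_0,\Sigma^{-1}U_0\rangle\le1$ and $\|RU_0\|^2\le\lambda$.*

(c) *Every nonrandom Hilbert–Schmidt operator $D$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}\|DRU_0\|^2]\le4\lambda\|D\|_{\rm HS}^2/K$.*

(d) $\mathbb E[\mathbf 1_{\mathcal E}\|\Xi U_0\|^2]\lesssim\eta^2$.

*Proof.* (a) Let $J=\lfloor\delta K/8\rfloor$, so that $w(J)\lesssim w(K)$. The operator $(\Sigma_+-\lambda I)\Sigma_+^{-1}$ has trace $\operatorname{tr}H$. It is dominated both by $I$ and by $(\Sigma_+-\lambda I)/\lambda$. Computing its trace on $\mathcal L_J$ and $\mathcal L_J^\perp$, and using Lemma 4.3, gives

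$$\operatorname{tr}H\le J+\lambda^{-1}\sum_{i\in\mathcal I}\operatorname{dist}(U_i,\mathcal L_J)^2\le J+\frac{CK\{w(K)^2+\eta^2\}}{\lambda}\le\frac{\delta K}4.$$

Exchangeability gives $\mathbb EH_{00}\le\delta/4$, and Markov's inequality proves (a).

(b) By the Sherman–Morrison identity,

$$\Sigma^{-1}U_0=(1-H_{00})^{-1}\Sigma_+^{-1}U_0. \tag{10}$$

Thus $\langle U_0,\Sigma^{-1}U_0\rangle=H_{00}/(1-H_{00})\le1$ on $\mathcal E$. The second claim follows from $R^2\preceq\lambda\Sigma^{-1}$.

(c) By (10) and exchangeability, the left side is at most $4/K$ times the expectation of

$$\sum_{i\in\mathcal I}\|\lambda D\Sigma_+^{-1}U_i\|^2=\lambda^2\operatorname{tr}\big\{D\Sigma_+^{-1}(\Sigma_+-\lambda I)\Sigma_+^{-1}D^*\big\}\le\lambda\|D\|_{\rm HS}^2.$$

(d) By (10), $\Xi U_0=(1-H_{00})^{-1}\sum_{k\ne0}H_{0k}\xi_k$. Since $\|H-\operatorname{diag}H\|_{\rm op}\le1$,

$$\sum_{i\in\mathcal I}\Big\|\sum_{k\ne i}H_{ik}\xi_k\Big\|^2\le\sum_{k\in\mathcal I}\|\xi_k\|^2\lesssim K\eta^2.$$

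Exchangeability completes the proof. ∎

Let $\Pi_p$ be the $L^2(\mathcal Z)$ projection onto the sieve, and put $D_p=(I-\Pi_p)P$. Taylor's formula and Assumption 4.1(a) give

$$\|D_p\|_{\rm HS}^2=\int\|(I-\Pi_p)\rho(x'\mid\cdot)\|^2\,dx'\lesssim p^{-2\kappa/d}. \tag{11}$$

**Lemma B.2.** *For fixed $v\in L^2(\mathcal X)$, the sieve regression $\widehat f$ of $v(X_i')$ on $Z_i$ from $n'\ge1$ transitions satisfies*

$$\mathbb E\|\widehat f-Pv\|^2\lesssim\|D_pv\|^2+(p/n')\|v\|^2.$$

*Proof.* Put $f_p=\Pi_pPv$ and $e_i=v(X_i')-f_p(Z_i)$. Fix a cell $B$ with orthonormal basis vector $\phi$, so that $|\phi|^2\lesssim p\mathbf 1_B$. Write $\|\cdot\|_B$ for the $L^2$ norm on $B$.

The population Gram matrix is at least $I/(cm)$. By Chebyshev's inequality in the Frobenius norm, the fit on $B$ is set to zero with probability at most $C\,\mathbb E|\phi(Z_1)|^4/n'\lesssim p/n'$. In that case its squared distance from $f_p$ is $\|f_p\|_B^2$.

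Otherwise,

$$\|\widehat f-f_p\|_B\le2cm\,\Big|\frac1{n'}\sum_i\phi(Z_i)e_i\Big|.$$

By Bessel's inequality, the mean of this average has norm at most $c\|D_pv\|_B$. Its total variance is at most $C(p/n')\,\mathbb E[e_1^2\mathbf 1_B(Z_1)]$. Sum over cells, and use $\mathbb Ee_1^2+\|f_p\|^2\lesssim\|v\|^2$ and $Pv-f_p=D_pv$. ∎

We now show that, in both branches of the algorithm,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat Q-Q^{*(0)}\|\big]\lesssim\varepsilon(K,n,h)+\eta. \tag{12}$$

**The case $n<C_*K$.** Let $\widehat P_+$ be defined by (4) with the index $0$ added to the sum. It is symmetric in the indices of $\mathcal I$. Comparing its objective with that of $\rho(\cdot\mid z)\in\mathcal D$ and integrating over $z$ gives

$$\sum_{i\in\mathcal I}\|\widehat P_+U_i-Y_i\|^2\le\lambda mc+\sum_{i\in\mathcal I}\|\xi_i\|^2\lesssim\lambda.$$

Hence $\mathbb E\|\widehat P_+U_0-Y_0\|^2\lesssim\lambda/K$.

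Fix $z$, and let $g,g_+$ be the densities of $\widehat P,\widehat P_+$ at $z$. Put $e=\langle g_+,U_0\rangle-Y_0(z)$ and $t=\langle g-g_+,U_0\rangle$. Adding the first-order optimality inequalities of the two convex problems gives

$$\langle g-g_+,\Sigma(g-g_+)\rangle\le et.$$

On $\mathcal E$, the left side is at least $t^2$, by Cauchy–Schwarz and Lemma B.1(b). Thus $|t|\le|e|$, and so

$$\|\widehat PU_0-Y_0\|\le2\|\widehat P_+U_0-Y_0\|\quad\text{on }\mathcal E.$$

By definition, $\widehat{\mathcal T}\widetilde Q^{(0)}-\widetilde Q^{(0)}=\gamma(\widehat PU_0-Y_0)$. Lemma 2.1 shows that $\widehat{\mathcal T}$ is a $\gamma$-contraction in $\|\cdot\|_*$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat Q-\widetilde Q^{(0)}\|\big]\lesssim\sqrt{\lambda/K}\lesssim w(K)/\sqrt K+\eta.$$

Since $1+n/K\asymp1$ in this case, (12) follows from (2).

**The case $n\ge C_*K$.** Let $\mathcal TQ=r^{(0)}+\gamma PV_Q$. Substituting $Y_k=PU_k+\xi_k$ in Step I gives

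$$\widehat Q_\tau-\mathcal T\widehat Q_{\tau-1}=\gamma\big\{(\widehat f_\tau-PRu_\tau)+\Xi u_\tau+(G^{(1)}-P\widetilde V^{(1)})\big\}.$$

Also $\|u_\tau-U_0\|\le\|\widehat Q_{\tau-1}-Q^{*(0)}\|+\eta$.

Let $e_\tau=\mathbb E[\mathbf 1_{\mathcal E}\|\widehat Q_\tau-Q^{*(0)}\|_*]$. Condition on all rewards, reports and earlier folds, and apply Lemma B.2 to $v=Ru_\tau$. Then split $u_\tau=U_0+(u_\tau-U_0)$. Use Lemma B.1 with $D=D_p$ for the first part, and (9) and (11) for the second. Together with Lemma 2.1, this yields

$$e_\tau\le\gamma e_{\tau-1}+\vartheta_\tau(e_{\tau-1}+\eta)+C\Big\{\sqrt{\frac\lambda K}\,p^{-\kappa/d}+\sqrt{\frac{\lambda p}{n_\tau}}+\eta\Big\},$$

where

$$\vartheta_\tau=C'\big\{p^{-\kappa/d}+\sqrt{p/n_\tau}+C_\lambda^{-1/2}\big\}$$

and $C'$ does not depend on $C_\lambda$ or $C_*$.

For large $C_*$ we have $n_\tau\ge n/\{4(\Upsilon-\tau+1)^2\}$. Moreover $p^{-\kappa/d}\le C_*^{-\alpha}$ and $p/n_\tau\lesssim n^{-2\alpha}\log^4n$, where $n\ge C_*$. We can therefore choose $C_\lambda,C_*$ so that $\vartheta_\tau\le(1-\gamma)/2$ for every $\tau$.

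Put $\bar\gamma=(1+\gamma)/2$. Unrolling the recursion, and using $\sum_{j\ge0}(j+1)\bar\gamma^j<\infty$ and $e_0\lesssim h+\eta$, we obtain

$$e_\Upsilon\lesssim\bar\gamma^\Upsilon h+\sqrt{\frac\lambda K}\Big\{p^{-\kappa/d}+\sqrt{\frac{pK}n}\Big\}+\eta .$$

By (5), the expression in braces is $O((n/K)^{-\alpha})$. Since $K\le n$, we also have $\bar\gamma^\Upsilon h\lesssim hn^{-5/2}\lesssim\varepsilon(K,n,h)$. This proves (12).

**Conclusion of the proof.** Markov's inequality, Lemma B.1(a) and Lemma 2.1 turn (12) into Theorem 4.4 and the first claim of Theorem 4.6.

Alternatively, one can discard the sources and use the single artificial source $r^{(1)}=\widetilde Q^{(1)}=0$. Take $K=h=1$, $\eta=0$, $\bar r=0$ and $\widetilde Q^{(0)}=Q^{*(0)}$. The proof above uses exchangeability only within $\mathcal I$, which is now a singleton. It therefore gives regret $O((1+n)^{-\alpha})$. Choosing this rule when $\eta>(1+n)^{-\alpha}$ proves the upper bound on $\mathcal R_\delta$. ∎

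### B.4 Proof of Theorem 4.5 and the lower bound in Theorem 4.6

**A family of kernels.** Take $\nu$ and $\mu$ uniform. Put $\mathcal X_1=[0,\frac12]^d$ and $\mathcal X_2=[\frac12,1]^d$. Let $\sigma_1=1$ and $\sigma_a=-1$ for $a\ge2$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$.

Let $\psi_1,\dots,\psi_M$ have disjoint supports in $\mathcal X_2$, each of measure at most $1/M$, with $|\psi_j|\le1$ and $\int\psi_j=0$. Put $b=\lceil(1+n/M)^{1/(2\kappa+d)}\rceil$. Split $\mathcal X_1$ into $b^d$ cubes carrying rescaled copies $\chi_i$ of $\chi$, and let $\bar\chi=\sum_i\int\chi_i=2^{-d}\int\chi$. For vectors $\theta_i\in\mathbb R^M$, define

$$\rho_\theta(x'\mid x,a)=1+A_\rho\,\sigma_a\sum_i\chi_i(x)\sum_j\theta_{ij}\psi_j(x').$$

For a bounded reward $r$, let $v(r)\in\mathbb R^M$ have coordinates $\int\psi_j\max_ar(\cdot,a)$. Transitions from $\mathcal X_2$ are uniform, so $V^*=\max_ar+\gamma\int V^*$ there. It follows that

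$$Q^*(x,a)=r(x,a)+\gamma\int V^*+\gamma A_\rho\,\sigma_a\sum_i\chi_i(x)\langle\theta_i,v(r)\rangle. \tag{13}$$

Maximizing (13) over $a$ and integrating determines $\int V^*$. Thus $Q^*$ depends on $\theta$ only through the numbers $\langle\theta_i,v(r)\rangle$.

**Lemma B.3.** *Fix $C_2\ge1$ and put $\zeta=(108C_2^3)^{-1}$. There are constants $c_3,\theta_{\max}>0$ such that the following holds whenever $A_\rho\le c_3b^{-\kappa}$.*

*Every $\rho_\theta$ with $\max|\theta_{ij}|\le\theta_{\max}$ satisfies Assumption 4.1(a) and takes values in $[1/2,3/2]$. Suppose further that:*

1. *the law of the rewards does not depend on $\theta$, and $r^{(0)}$ vanishes on $\mathcal X_1$ and is independent of the source rewards;*
2. *$v=v(r^{(0)})$ and $\bar v=(\mathbb E|v|^2)^{1/2}>0$ satisfy $|v|\le C_2\bar v$ and $\|\mathbb Evv^\top\|_{\rm op}\le C_2\bar v^2/M$;*
3. *the source reports are functions of the source rewards and of the projections of the $\theta_i$ onto a subspace $\mathcal W$, which is determined by the source rewards and has dimension at most $\zeta M$.*

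*Then for every rule there is such a $\theta$ with*

$$\mathbb P_\theta\Big\{\mathrm{Reg}(\widehat\pi)\ge\frac{\gamma\bar\chi A_\rho\bar v}{12C_2}\Big\}\ge(24C_2)^{-2}.$$

*Proof.* Choose a smooth, symmetric, compactly supported density with variance one, first absolute moment at least $1/2$ and Fisher information at most $1+\zeta$. One is obtained by multiplying the normal density by the square of a wide smooth cutoff, then normalizing and rescaling. Let $[-\theta_{\max},\theta_{\max}]$ contain its support, and draw the $\theta_{ij}$ independently from it. The claims about $\rho_\theta$ hold for small $c_3$ by scaling. We also require $2c_3^2\le\zeta$.

Let $\mathcal F$ be generated by the source rewards, the projections of all $\theta_i$ onto $\mathcal W$, and the target transitions. Put $\widehat\theta_i=\mathbb E[\theta_i\mid\mathcal F]$. We bound $\widehat\theta_i$ by the van Trees argument (Gill and Levit, 1995).

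Condition on the source rewards, and let $\mathsf p$ be the joint density of $\theta$ and the transitions. For a unit vector $u\perp\mathcal W$, let $\partial$ denote differentiation in $\theta_i$ along $u$. For fixed transitions, $\widehat\theta_i$ is bounded and constant along this direction. Integration by parts along lines therefore gives

$$\mathbb E\big[\langle\widehat\theta_i-\theta_i,u\rangle\,\partial\log\mathsf p\big]=1.$$

The prior score and the $n$ likelihood scores are orthogonal. Since $\rho_\theta\ge1/2$ and $n\le Mb^{2\kappa+d}$,

$$\mathbb E(\partial\log\mathsf p)^2\le1+\zeta+\frac{2nA_\rho^2}{b^dM}\le1+2\zeta.$$

Apply Cauchy–Schwarz and sum over an orthonormal basis of $\mathcal W^\perp$. This gives $\mathbb E|\widehat\theta_i-\theta_i|^2\ge(1-\zeta)M/(1+2\zeta)$. Since $\mathbb E|\theta_i|^2=M$, we conclude that

$$\mathbb E|\widehat\theta_i|^2\le3\zeta M. \tag{14}$$

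Put $T_i=\langle\theta_i,v\rangle$ and $S(x)=\sum_a\sigma_a\widehat\pi(a\mid x)\in[-1,1]$. By (13), the loss in the first period alone gives

$$\mathrm{Reg}(\widehat\pi)\ge\Omega:=\gamma A_\rho\sum_i\int\chi_i(x)\{|T_i|-S(x)T_i\}\,dx\ge0.$$

The target reward and the rule's random seed are independent of $(\theta,\mathcal F)$. Condition 2 and (14) thus imply

$$\mathbb E[S(x)T_i]=\mathbb E[S(x)\langle\widehat\theta_i,v\rangle]\le\bar v\sqrt{3\zeta C_2}=\frac{\bar v}{6C_2}.$$

By symmetry of the prior, Jensen's inequality and Khintchine's inequality,

$$\mathbb E|T_i|\ge\frac{\mathbb E|v|}{2\sqrt2}\ge\frac{\bar v}{3C_2}.$$

Hence $\mathbb E\Omega\ge\gamma\bar\chi A_\rho\bar v/(6C_2)$. Since $\mathbb ET_i^2=\bar v^2$, we also have $(\mathbb E\Omega^2)^{1/2}\le2\gamma\bar\chi A_\rho\bar v$. The Paley–Zygmund inequality proves the claim on average over $\theta$, and therefore for some $\theta$. ∎

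**Rewards with random kinks.** Let $L,N\ge1$ be integers and $M=(LN)^d$. Split $\mathcal X_2$ into $L^d$ cubes. On each cube, with local coordinate $y\in[0,1]^d$, put

$$f(x)=A_r\,\chi(y)(\omega\cdot y-t),\qquad A_r=c_4\min(h,L^{-\kappa}).$$

Here $\omega$ is uniform on the unit sphere and $t$ is uniform on $[-\sqrt d,\sqrt d]$, independently of each other and across cubes. Set $f=0$ elsewhere and $r(x,a)=\sigma_af(x)$, so that $\max_ar=|f|$. For small $c_4$, we have $r(\cdot,a)\in\Lambda(\kappa,c)$ and $\|r\|_\infty\le h$. Draw all rewards independently from this law, and take $\bar r=0$.

Fix a nonzero smooth $g_2$ supported in $(0,1)^d$. With $\nabla^2$ denoting the Laplacian, put $g_1=(\nabla^2)^dg_2$ and $\psi=\nabla^2g_1$. Scale $g_2$ so that $|\psi|\le1$. In each cube, split the central part $y\in[\frac14,\frac34]^d$ into $N^d$ subcubes with lower corners $y_j$, and let $\psi_j(x)=\psi(2N(y-y_j))$.

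We verify condition 2 of Lemma B.3. Let $\mathrm{Rad}\,F(\omega,t)$ be the integral of $F$ over the hyperplane $\{z:\omega\cdot z=t\}$, read as point evaluation when $d=1$. The Laplacian of $|\omega\cdot z-t|$ is twice the surface measure of that hyperplane. Integration by parts gives

$$v_j=\Theta\cdot\mathrm{Rad}\big[g_1(\cdot-2Ny_j)\big](\omega,2Nt),\qquad\Theta=\frac{2A_r}{(2L)^d(2N)^{d+1}}\asymp\frac{A_r}{MN}.$$

The range of $2Nt$ includes the offset of every hyperplane meeting $[0,2N]^d$. Hence $\mathbb Ev_j$ is a multiple of $\int g_1=0$, and coordinates from different cubes are uncorrelated.

For coefficients $(u_j)$ within one cube, put $F_l=\sum_ju_jg_l(\cdot-2Ny_j)$ for $l=1,2$. The Fourier slice theorem and Plancherel's identity give

$$\mathbb E\Big(\sum_ju_jv_j\Big)^2=\frac{C_d\Theta^2}N\int_{\mathbb R^d}|\widehat F_1(\xi)|^2|\xi|^{1-d}\,d\xi. \tag{15}$$

Since $|\widehat F_1|=|\xi|^{2d}|\widehat F_2|$, the integrand is at most $|\widehat F_1|^2+|\widehat F_2|^2$. The translates have disjoint supports, so (15) is at most $C\Theta^2|u|^2/N$.

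For a single coordinate, (15) equals $C_d'\Theta^2/N$, where $C_d'>0$ does not depend on $j$. Therefore

$$\bar v^2=\frac{C_d'M\Theta^2}N,\qquad\|\mathbb Evv^\top\|_{\rm op}\le\frac{C\bar v^2}M,\qquad\bar v\asymp\frac{A_r}{\sqrt M\,N^{3/2}}.$$

A hyperplane meets at most $CN^{d-1}$ subcubes of a cube, and $|v_j|\le C\Theta$. Thus $|v|\le C\bar v$. Condition 2 holds with a constant $C_2\ge1$ depending only on $d$. We set $\delta_0=(24C_2)^{-2}$.

**Choice of scales.** We distinguish two cases.

- If $\kappa\le3/2$ or $Kh^{d/\kappa}\le1$, take $N=1$ and $L=\lceil(K/\zeta)^{1/d}\rceil$. Then $\bar v\asymp K^{-1/2}\min(h,K^{-\kappa/d})$.
- Otherwise, take $L=\lceil h^{-1/\kappa}\rceil$ and $N=\lceil(K/\zeta)^{1/d}/L\rceil$. Then $\bar v\asymp K^{-1/2}h(Kh^{d/\kappa})^{-3/(2d)}$.

In both cases $K/\zeta\le M\lesssim K$ and $\bar v\asymp w(K)/\sqrt K$.

By (13), exact reports satisfy condition 3 with $\mathcal W=\operatorname{span}\{v(r^{(k)}):1\le k\le K\}$. This remains true for any bounded source rewards fixed in advance. Lemma B.3 with $A_\rho=c_3b^{-\kappa}\asymp(1+n/K)^{-\alpha}$ now proves Theorem 4.5.

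**Inexact sources.** Take $M=1$, and let $\psi_1$ be $\psi$ rescaled to $\mathcal X_2$. Give every task the same reward $r(x,a)=\bar r(x,a)=c_5\psi_1(x)$, with $c_5>0$ small enough for Assumption 4.1(a). Then $v$ is a nonzero constant, so conditions 1 and 2 hold with the same $C_2$.

Let every report be the exact $Q^*$ function of this reward under the uniform kernel. Condition 3 holds with $\mathcal W=\{0\}$. Take $A_\rho=c_6\min(\eta,b^{-\kappa})$. By (13), the reports are within $O(A_\rho)$ of the solution under $\rho_\theta$, so (2) holds for small $c_6\le c_3$.

Lemma B.3 gives regret of order at least $\min\{\eta,(1+n)^{-\alpha}\}$ with probability at least $\delta_0$. The instances of Theorem 4.5 are also admissible for every $\eta\ge0$. The larger of the two lower bounds is at least half their sum, which completes the proof of Theorem 4.6. ∎
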